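# The Oracle Complexity of Empirical Risk Minimization with Losses Analytic in the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jadbabaie, Makur, and Shah showed that strongly convex empirical risk minimization over $p$ parameters needs only $\tilde O((p/\epsilon)^{d/(2\eta)})$ gradient queries when the gradient is $\eta$-Hölder in $d$-dimensional data and can be queried at virtual data points. We determine where this improvement stops as the smoothness becomes infinite. Fix $d$ and the condition number, let $p$ be a power of $1/\epsilon$, and let $\Lambda\asymp\log(1/\epsilon)$. If the gradient is analytic in the data, the optimal oracle complexity is $\Theta(\Lambda^{d+1})$ for deterministic algorithms and $\Theta(\Lambda^{d+1}/\log\Lambda)$ for randomized ones. We also find the exact order in the condition number. If the Hessian is analytic in the data as well, both complexities become $\Theta(\Lambda^d)$ for $d\ge2$, but $\Theta(\Lambda\log\Lambda)$ for $d=1$. For losses quadratic in the data, we obtain tight bounds in every dimension. The lower bounds hold for all algorithms. The usual bump function constructions are unavailable for these losses, and we replace them with a rank argument and a multiscale masking argument.

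**Keywords:** Empirical risk minimization · Oracle complexity · Lower bounds · Virtual data

## 1 Introduction

Given data $\mathcal D=\{x^{(1)},\dots,x^{(n)}\}$ in $[0,1]^d$, with repetitions allowed, and a loss $f:[0,1]^d\times\mathbb R^p\to\mathbb R$, *empirical risk minimization* (ERM) is the problem
$$F_*=\min_{\theta\in\mathbb R^p}F(\theta),\qquad F(\theta)=\frac1n\sum_{i=1}^n f(x^{(i)};\theta).$$
Jadbabaie, Makur, and Shah [6] observed that smoothness of $f$ in $x$ lowers the number of gradient queries needed. Their algorithm, LPI-GD, queries a batch of *virtual* points, which need not belong to $\mathcal D$, and interpolates the answers. For $\eta$-Hölder gradients it uses $O((p/\epsilon)^{d/(2\eta)}\log(p/\epsilon))$ queries, with a constant depending on $d$ and $\eta$.

The examples that motivate [6], least squares and sigmoid networks, are polynomial or analytic in the data, and the authors point out that $\eta$ can then be chosen freely. We ask how far this can be pushed. Must the batch size still be multiplied by the number of iterations? An analytic function is determined by its behavior near one point, so could well-placed virtual queries do much better?

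**Table 1.** Optimal oracle complexities for fixed $d$ and fixed condition number $\sigma\ge2$, with $\Lambda\asymp\log(1/\epsilon)$.

| Analytic in the data | Deterministic | Randomized | Result |
|---|---|---|---|
| Gradient | $\Theta(\Lambda^{d+1})$ | $\Theta(\Lambda^{d+1}/\log\Lambda)$ | Theorem 2 |
| Gradient and Hessian, $d\ge2$ | $\Theta(\Lambda^d)$ | $\Theta(\Lambda^d)$ | Theorem 3 |
| Gradient and Hessian, $d=1$ | $\Theta(\Lambda\log\Lambda)$ | $\Theta(\Lambda\log\Lambda)$ | Theorem 3 |

Our main contributions are the following.

1. We construct hard losses that are quadratic in a prescribed feature map and remain hard under arbitrary virtual queries (Proposition 1).
2. We deduce lower bounds for losses polynomial in the data, where local polynomial regression is exact (Theorem 1). In degree two they are tight up to absolute constants.
3. We determine the complexity for analytic gradients, including its dependence on the condition number (Theorem 2). For deterministic algorithms, the product of batch size and iteration count is unavoidable.
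4. We show that analyticity of the Hessian removes this product, except for a necessary factor $\log\log(1/\epsilon)$ when $d=1$ (Proposition 2 and Theorem 3).

Section 2 states the results. Section 3 constructs the hard instances, and Section 4 proves the theorems.

### 1.1 Related Literature

Trimbach, Nguyen, and Uribe [17] accelerated LPI-GD, reducing its dependence on the condition number from $\sigma$ to $\sqrt\sigma$. Lee, Lu, and Makur [9] extended its range to $d=O(\log^{0.49}n)$. Like [6], these works prove only upper bounds. Combining a cubature rule with a finite-sum method is also standard for analytic problems in optimal control [10, 14]. Our upper bounds follow that recipe, using variance reduction [2, 5, 7, 19] and a multigrid recursion in the style of [11]. Our contribution is the matching lower bounds.

Finite-sum lower bounds are well developed when only the $n$ summands can be queried [1, 3, 18]. Woodworth and Srebro [18] proved the bounds $n\sqrt\sigma\log(1/\epsilon)$ for deterministic algorithms and $n+\sqrt{n\sigma}\log(1/\epsilon)$ for randomized ones. Hannah et al. [5] identified the rate $n\log(1/\epsilon)/\log(2+n/\sigma)$ for $n\ge\sigma$ and proved it optimal among oblivious algorithms.

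These results do not cover virtual queries. In a Hölder class, one can attach the summands to disjoint bump functions, as in lower bounds for integration [15]. Nonzero analytic weights, however, are all nonzero at a generic point. The standard randomized instances place an independent chain in each summand, so one virtual query would advance all the chains at once.

We use Nesterov's chain [12]. Our deterministic adversary is that of [18], with a sum of squares in place of an indicator function. Conditioning on part of a rotation-invariant random matrix is a standard device [4, 20]. The use of rank recalls Nisan's work on non-commutative computation [13], and the summation over scales in Proposition 2 recalls [16]. To our knowledge, the tensor product instance of Lemma 4 and the masking construction of Section 3.3 are new.

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and use multi-index notation $\nabla^s$ for derivatives in $x$. An unadorned $\nabla$ is a gradient in the parameter. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_{\mathrm F}$ is the Frobenius norm, and $\Pi_Z$ is the orthogonal projection onto $Z$. The average of $g$ over the data is $\bar g$.

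For a fixed $A>0$ and a smooth function $g$ on the cube, possibly vector or matrix valued, let
$$\|g\|_A=\sup_{s\in\mathbb Z_+^d}\ \sup_{x\in[0,1]^d}\frac{\|\nabla^sg(x)\|}{|s|!\,A^{|s|}},$$
and let $[g]_A$ be the same supremum over $s\ne0$.

The space $\mathcal T_k$ consists of real trigonometric polynomials of period $1/2$ and degree at most $k$ in each variable. Its dimension is $(2k+1)^d$. Finally, $\chi:[0,\infty)\to[0,1]$ is a fixed smooth function equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$.

### 1.3 Smoothness Assumptions and Approximate Solutions

As in [6], for every $x\in[0,1]^d$ the function $f(x;\cdot)$ is $\mu$-strongly convex with $L_1$-Lipschitz gradient. We call these the *standing assumptions*, and we assume $\sigma=L_1/\mu\ge2$. We consider three classes of such losses.

1. **Polynomial gradient.** A loss is in $\mathcal P_l$ if $\nabla f(\cdot;\theta)$ is a polynomial of total degree at most $l$ for every $\theta$. It satisfies the Hölder assumption of [6] for every $\eta>l$, with constant zero.
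2. **Analytic gradient.** A loss is in $\mathcal A$ if $[\partial f(\cdot;\theta)/\partial\theta_i]_A\le L_2$ for all $i$ and $\theta$. This is the assumption of [6] for every integer $\eta\ge1$, with constant $L_2\,\eta!\,A^\eta$.
3. **Analytic Hessian.** A loss is in $\mathcal H$ if it is in $\mathcal A$ and $[\nabla f(\cdot;\theta)-\nabla f(\cdot;\theta')]_A\le L_1\|\theta-\theta'\|$ for all $\theta,\theta'$.

A point $\hat\theta$ is an *$\epsilon$-approximate solution* if $F(\hat\theta)-F_*\le\epsilon$. For randomized algorithms this is required in expectation. Algorithms are promised that $F(0)-F_*\le\Delta$, and we put $\Lambda=\log(\Delta/\epsilon)$.

### 1.4 Oracle Complexity

An algorithm knows the data and the constants of the class. It may query $\nabla f(x;\theta)$ at any $(x,\theta)\in[0,1]^d\times\mathbb R^p$, and its other computations are unrestricted.

Let $\Gamma_{\rm det}(\mathcal C)$ and $\Gamma_{\rm rand}(\mathcal C)$ be the smallest query budgets with which deterministic and randomized algorithms, respectively, find an $\epsilon$-approximate solution for every dataset of size $n$ and every loss in $\mathcal C$ that satisfies the promise. All our lower bounds remain valid if the oracle also returns $f(x;\theta)$.

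We use the abbreviations
$$\Psi_{\rm det}(M)=M\sqrt\sigma,\qquad \Psi_{\rm rand}(M)=\sqrt{M\sigma}+\frac{M}{\log(2+M/\sigma)}.$$
These are the known costs, per unit of $\Lambda$, of minimizing a sum of $M$ functions. A subscript $\star$ stands for either det or rand.

## 2 Main Results and Discussion

### 2.1 Hard Instances under Virtual Queries

Call a feature map $\phi:[0,1]^d\to\mathbb R^M$ *balanced* for the dataset if
$$\overline{\phi\phi^{\mathrm T}}=I_M\qquad\text{and}\qquad\|\phi(x)\|^2\le4M\quad\text{for all }x\in[0,1]^d.$$

**Proposition 1 (Hard Instances).** *There is an absolute constant $C_0\ge1$ with the following property. Let $\phi$ be balanced, and let $0<\ell\le(L_1-\mu)/C_0$, $r>0$, and $J_0\ge2$. Put $w=\ell/8$ in the deterministic case and $w=\ell/(4M)$ in the randomized case, and let*
$$\lambda=\min\{\sqrt{\mu/w},\ \log(2+\mu/w)\}.$$
*Assume $p\ge2MJ_0$ in the deterministic case and $p\ge(2M)^{C_0\log J_0}$ in the randomized case. For every algorithm making at most $MJ_0/88$ queries, there is a loss $f(x;\theta)=f_0(\theta)+f_1(x;\theta)$ satisfying the standing assumptions such that:*

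1. *$f_1(\cdot;\theta)$ is a linear combination of the products $\phi_a\phi_b$, for every $\theta$;*
2. *$\|\nabla f_1\|\le C_0\ell r\sqrt{J_0}$ and $\|\nabla^2f_1\|\le C_0\ell$ everywhere;*
3. *$F(0)-F_*\le\ell r^2$ and $\mathbb E[F(\hat\theta)]-F_*\ge\frac38\mu r^2e^{-2\lambda J_0}$.*

Proposition 1 is proved in Section 3.2. In the randomized case, the minimizer contains a block that is a multiple of an identity matrix, while everything the algorithm can build in that block has low rank. Small leaks of information cannot be amplified to defeat this argument, because rescaling does not change rank.

### 2.2 Polynomial and Analytic Gradients

**Theorem 1 (Polynomial Gradients).** *Let $l\ge2$, $D=\binom{l+d}{d}$, and $M=\binom{\lfloor l/2\rfloor+d}{d}$. Put $W=2d+2$ if $l=2$, and $W=D$ otherwise. There are absolute constants $c,C>0$ such that, if $n\ge2D$, $\Lambda\ge C\log(\sigma D)$, and $p\ge(2M)^{C\log(\sigma\Lambda)}$, then*
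$$c\,\Psi_\star(M)\,\Lambda\le\Gamma_\star(\mathcal P_l)\le C\,\Psi_\star(W)\,\Lambda.$$

Theorem 1 is proved in Section 4.1. Since $D\le2^dM$, the bounds match for fixed $d$, uniformly in $l$. For $l=2$, the class containing ridge regression, we have $W=2M$. In that case ERM with virtual queries costs the same as a sum of $d+1$ functions, up to absolute constants.

For the analytic classes, fix $d,\mu,L_2,A,\Delta$ and an exponent $\beta>0$. Constants may depend on these, but not on $\sigma,n,p,\epsilon$. We take $\epsilon$ sufficiently small and assume, for a sufficiently large constant $C$, that
$$2\le\sigma\le\epsilon^{-1/8},\qquad n\ge C\Lambda^d,\qquad\Lambda^{C\log(\sigma\Lambda)}\le p\le\epsilon^{-\beta}.\tag{1}$$
These conditions hold for large $n$ when $\sigma$ is constant and $p$ and $1/\epsilon$ are powers of $n$, which is the scaling studied in [6].

**Theorem 2 (Analytic Gradients).** *Under (1),*
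$$\Gamma_{\rm det}(\mathcal A)=\Theta\big(\sqrt\sigma\,\Lambda^{d+1}\big),\qquad \Gamma_{\rm rand}(\mathcal A)=\Theta\left(\sqrt\sigma\,\Lambda^{d/2+1}+\frac{\Lambda^{d+1}}{\log(2+\Lambda^d/\sigma)}\right).$$
*In the deterministic case, the lower bound on $p$ in (1) can be replaced by $p\ge C\sqrt\sigma\Lambda^{d+1}$.*

Theorem 2 is proved in Section 4.2. One accurate gradient of $F$ costs $O(\Lambda^d)$ queries, and accelerated descent needs $O(\sqrt\sigma\Lambda)$ gradients. No deterministic scheme for reusing queries or varying the batch improves on this product. Randomization gains a factor of only $\log\Lambda$ for constant $\sigma$, and a factor of $\Lambda^{d/2}$ when $\sigma\ge\Lambda^d$.

### 2.3 Analytic Hessians

In the class $\mathcal H$, a small batch measures changes in $\nabla F$ accurately. One might therefore expect the costs of integration and optimization to add. For $d=1$ and constant $\sigma$, each costs $O(\Lambda)$, but the next result shows that their sum is not enough.

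**Proposition 2 (One-Dimensional Lower Bound).** *Let $d=1$, $n\ge\Lambda$, and $p\ge\Lambda^2$. For sufficiently small $\epsilon$, we have $\Gamma_{\rm rand}(\mathcal H)=\Omega(\Lambda\log\Lambda)$.*

Proposition 2 is proved in Section 3.3. It is the only exception to additivity, up to logarithms of the condition number.

**Theorem 3 (Analytic Hessians).** *Under (1), both $\Gamma_{\rm det}(\mathcal H)$ and $\Gamma_{\rm rand}(\mathcal H)$ are*
$$\Omega\big(\Lambda^d+\Lambda\log\Lambda+\sqrt\sigma\,\Lambda\big)\quad\text{and}\quad O\big(\Lambda^d+\Lambda\log\Lambda+\sqrt\sigma\,\Lambda\log^d\sigma\big).$$

Theorem 3 is proved in Section 4.3. For constant $\sigma$ its bounds match and give the last two rows of Table 1.

## 3 Proofs for the Hard Instances

### 3.1 Properties of Feature Maps

**Lemma 1 (Balanced Features).**

*(a) If $n\ge2\binom{l+d}{d}$, some dataset has a balanced feature map whose coordinates form a basis of the polynomials of degree at most $\lfloor l/2\rfloor$.*

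*(b) If $n\ge2(2k_0+1)^d$, some dataset in $[1/4,3/4]^d$ has, for every $k\le k_0$, a balanced feature map whose coordinates form a basis of $\mathcal T_k$.*

*Proof.* Suppose that a probability measure $\nu$ has at most $n/2$ atoms, and that a $\nu$-orthonormal basis $\psi$ satisfies $\|\psi\|^2\le2M$ on the cube. Put at least $\lceil n\nu(\{x\})/2\rceil$ data points at each atom $x$. Then $\Sigma=\overline{\psi\psi^{\mathrm T}}\succeq I/2$, so $\Sigma^{-1/2}\psi$ is balanced.

For (a), use the Kiefer–Wolfowitz theorem [8]: for an $M$-dimensional space of continuous functions on a compact set, some probability measure has an orthonormal basis with $\|\psi\|^2\le M$ everywhere. Carathéodory's theorem reduces this measure to $\binom{l+d}{d}$ atoms while preserving moments of degree at most $l$.

For (b), take the uniform measure on the grid with $2k_0+1$ equally spaced points per axis in $[1/4,3/4)^d$. The usual trigonometric basis is orthonormal for it, and $\|\psi\|^2=M$. ∎

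The small margin $h'$ that [6] keeps between the data and the boundary does not affect (a). If $h'\le1/(8l^2)$, apply the argument on $[h',1-h']^d$. Chebyshev's extremal inequality along lines through the center then gives $\|\psi\|^2\le2M$ on the whole cube.

**Lemma 2 (Vanishing Weights).** *Let $\phi$ be balanced. For any set of at most $M/2$ points, some linear combination $b$ of the products $\phi_a\phi_{a'}$ vanishes on that set and satisfies $0\le b\le8$ and $\bar b=1$.*

*Proof.* Choose a subspace $Z$ of dimension $\lceil M/2\rceil$ orthogonal to the feature vectors of these points. Take $b(x)=\|\Pi_Z\phi(x)\|^2/\lceil M/2\rceil$. ∎

We also use Bernstein's inequality. If the entries of $g$ lie in $\mathcal T_{2k}$, then
$$\sup\|\nabla^sg\|\le(8\pi k)^{|s|}\sup\|g\|,\qquad\text{and hence}\qquad\|g\|_A\le e^{8\pi k/A}\sup\|g\|.\tag{2}$$

### 3.2 Proof of Proposition 1

Both cases use the following template. Let $J\le J_0$. Split an initial segment of the coordinates of $u\in\mathbb R^p$ into equal blocks $y_1,\dots,y_J$, and fix one more block $y_0$ of Euclidean norm $r$. Let $P_j(x)$ be symmetric operators with $0\preceq P_j(x)\preceq I$ and $\overline{P_j}=(w/\ell)I$. With $R=r\sqrt{J_0}$, define
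$$Q(x;u)=\frac12\sum_{j=1}^J\big\langle y_j-y_{j-1},P_j(x)(y_j-y_{j-1})\big\rangle,$$
$$h(x;u)=\frac\mu2\|u\|^2+\ell\left[\chi\Big(\frac{\|u\|}{4R}\Big)Q(x;u)+C_1(\|u\|-R)_+^2\right].\tag{3}$$
We call the $j$th term of $Q$ the $j$th *link*.

**Lemma 3 (Truncated Chain).** *For suitable absolute constants $C_0,C_1$ and any orthogonal matrix $U$, the loss $f(x;\theta)=h(x;U\theta)$ satisfies the standing assumptions, part 2 of Proposition 1, and $F(0)-F_*\le\ell r^2$. If $\theta_*$ minimizes $F$, the $J$th block of $U\theta_*$ is $ay_0$ with $a\ge e^{-\lambda J_0}$.*

*Proof.* The function $Q$ is convex with $\|\nabla^2Q\|\le4$. On $\|u\|\le4R$, we have $Q=O(R^2)$ and $\|\nabla Q\|=O(R)$. The first term in the bracket therefore has gradient $O(R)$ and Hessian bounded by an absolute constant, which we take as $C_1$. This proves part 2.

That term is convex on $\|u\|<2R$. The function $(\|u\|-R)_+^2$ is convex, has $2$-Lipschitz gradient, and has Hessian at least $I$ on $\|u\|\ge2R$. Thus the bracket is convex with $3C_1$-Lipschitz gradient, and the standing assumptions hold if $C_0\ge3C_1$. Also, $F\ge0$ and $F(0)=wr^2/2\le\ell r^2$.

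On $\|u\|\le R$, the average of (3) is $\frac\mu2\|u\|^2+\frac w2\sum_j\|y_j-y_{j-1}\|^2$. Let $\rho\in(0,1)$ solve $\rho+1/\rho=2+\mu/w$. Then $\rho\ge e^{-\lambda}$. The quadratic is stationary when the remaining coordinates vanish and
$$y_j=a_jy_0,\qquad a_j=\frac{\rho^j+\rho^{2J+1-j}}{1+\rho^{2J+1}}\in[\rho^j,1].$$
This point lies in the ball of radius $R$, so it is the global minimizer. ∎

We next specify the blocks for the randomized case. Let $m\ge2$ be the smallest integer with $8^{m-1}\ge J_0$, and note that $m\le J_0$. Put
$$S=\lfloor J_0/m\rfloor,\quad J=mS,\quad q'=\lceil mM/44\rceil,\quad q=Sq',\quad N=M^m,\quad N'=8(q+1)JN.$$
Then $q\ge MJ_0/88$. Moreover,
$$S\binom{q'}{m}\le N/8.\tag{4}$$
Indeed, if $mM<44$, then $q'=1<m$. Otherwise $q'\le mM/22$, and $\binom{q'}m\le(eq'/m)^m\le(M/8)^m$.

Each block is an $N\times N'$ matrix, and $y_0=rN^{-1/2}[\,I_N\ \ 0\,]$. Let
$$P(x)=\frac{\phi(x)\phi(x)^{\mathrm T}}{4M}.$$
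Identify $\mathbb R^N$ with $(\mathbb R^M)^{\otimes m}$. The operator $P_j(x)$ is left multiplication by the matrix that acts as $P(x)$ on tensor factor $j$, counted modulo $m$, and as the identity on the other factors. Its average is $I/(4M)$, as required. The blocks occupy $JNN'\le(2M)^{C_0\log J_0}$ coordinates.

**Lemma 4 (Rank Growth).** *Let $V_0\subseteq\mathbb R^p$ be a subspace, and let $Z\subseteq\mathbb R^{N'}$ contain the rows of all blocks of all its vectors. For $t\in[q]$, choose any $x_t$ and any $u_t\in V_{t-1}$, and put $V_t=V_{t-1}+\mathbb R\,\nabla Q(x_t;u_t)$. Then a subspace $Z'\supseteq Z$ with $\dim Z'\le\dim Z+N/8$ contains the rows of the $J$th block of every vector in $V_q$.*

*Proof.* We construct subspaces $Z=Z_0\subseteq\dots\subseteq Z_S$, each of dimension at most $\binom{q'}m$ more than the preceding one. The space $Z_i$ will contain the rows of all blocks $j\ge\max\{im,1\}$ of all vectors in $V_{iq'}$. By (4), we can then take $Z'=Z_S$.

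Suppose $Z_i$ is given. Renumber time $iq'+t$ as $t$ and block $im+j$ as $j$. Work modulo matrices with rows in $Z_i$, a class closed under addition and left multiplication. All blocks $j\ge1$ then vanish at time zero. Let $Y_t$ be block zero of $u_t$, or $y_0$ if $i=0$.

For $1\le k\le m$, a *word of length $k$ available at time $t$* is a matrix
$$X\,P_k(x_{t_k})\cdots P_1(x_{t_1})\,Y_{t_1},\qquad1\le t_1<\dots<t_k\le t,$$
where $X$ acts only on the first $k$ tensor factors. We claim that block $j\ge1$ of every vector in $V_t$ is a sum of available words of length at least $\min\{j,m\}$.

Suppose the claim holds at time $t-1$. Block $j$ of the new gradient is
$$P_j(x_t)(y_j-y_{j-1})+P_{j+1}(x_t)(y_j-y_{j+1}),$$
where the second term is absent for the last block. Consider multiplying a word of length $k\ge\min\{j-1,m\}$ by $P_j(x_t)$.

- If $k\ge\min\{j,m\}$, the new factor is absorbed into $X$.
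- Otherwise $k=j-1<m$. The new factor commutes with $X$ and extends the word to length $j$, with $t_j=t$.

The same reasoning applies with $j+1$ in place of $j$. The only term not covered is $P_1(x_t)Y_t$, which is itself a word of length one. This proves the claim.

At time $q'$, all blocks $j\ge m$ are therefore sums of words of length $m$. The rows of such a word lie in the row space of
$$\big(P(x_{t_1})\otimes\cdots\otimes P(x_{t_m})\big)Y_{t_1},$$
which has dimension at most one. There are $\binom{q'}m$ choices of times. Adding these row spaces to $Z_i$ gives $Z_{i+1}$. ∎

The next lemma puts every algorithm in the form required by Lemma 4.

**Lemma 5 (Random Rotation).** *Let $p>2q+2$ and let $U$ be a Haar orthogonal matrix. Run a deterministic algorithm on $h(x;U\theta)$, with queries $(x_t,\theta_t)$ for $t\in[q]$ and output $\theta_{q+1}$. Put $u_t=U\theta_t$ and $g_t=\nabla h(x_t;u_t)$. On an enlarged probability space, there are independent standard Gaussian vectors $z_1,\dots,z_{q+1}$ such that*
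$$u_t\in\operatorname{span}\{z_1,\dots,z_t,g_1,\dots,g_{t-1}\}\qquad\text{for all }t\le q+1.$$

*Proof.* Reveal $u_1,U^{\mathrm T}g_1,u_2,U^{\mathrm T}g_2,\dots$ in this order. Each step applies $U$ or $U^{\mathrm T}$ to a vector determined by the past. Before $u_t$ is revealed, the restriction of $U^{\mathrm T}$ to $E=\operatorname{span}\{u_s,g_s:s<t\}$ is known. By invariance, $U$ is conditionally uniform among orthogonal matrices with this restriction.

The component of $u_t$ in $E^\perp$ therefore has a uniform direction. If this component is zero, draw a uniform direction separately. Multiply the direction by an independent chi variable with $\dim E^\perp$ degrees of freedom, and add an independent standard Gaussian vector in $E$. The result $z_t$ is standard Gaussian conditionally on the past, and $u_t\in E+\mathbb Rz_t$. Induction completes the proof. ∎

*Proof of Proposition 1.* Part 1 is clear from the choices of $P_j$ above and below. By Lemma 3 and strong convexity, it remains to prove
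$$\mathbb E\|\hat\theta-\theta_*\|^2\ge\tfrac34a^2r^2.\tag{5}$$

*Randomized case.* Pad the algorithm to $q$ queries, fix its seed, and apply Lemma 5. The vector $\nabla h(x;u)$ is a linear combination of $u$ and $\nabla Q(x;u)$. Hence Lemma 4 applies with $V_0=\operatorname{span}\{z_t\}$, and $U\hat\theta\in V_q$.

We may take $Z$ to be the span of $(q+1)JN=N'/8$ independent Gaussian rows. Thus $\mathbb E\|y_0\Pi_Z\|_{\mathrm F}^2=r^2/8$. Since $y_0$ has operator norm $r/\sqrt N$,
$$\|y_0\Pi_{Z'}\|_{\mathrm F}^2\le\|y_0\Pi_Z\|_{\mathrm F}^2+\frac{r^2}{N}\cdot\frac N8.$$
The $J$th block of $U\hat\theta$ has its rows in $Z'$. Its squared distance from $ay_0$ is at least $a^2(r^2-\|y_0\Pi_{Z'}\|_{\mathrm F}^2)$. This gives (5) on average over $U$ and the seed, and hence for some fixed $U$.

*Deterministic case.* Let $J=\lfloor J_0\rfloor$ and use scalar blocks $y_0=r$ and $y_j=\langle v_j,\theta\rangle$, with $P_j=b_j/8$. We choose the orthonormal vectors $v_j$ and the weights $b_j$ adaptively. Treat the output as one more query, and pad the queries to $J$ rounds of $\lfloor M/2\rfloor+1$ each.

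In round $j$, answer the first $\lfloor M/2\rfloor$ queries using only links $1,\dots,j-1$. When the last query of the round arrives, choose $v_j$ orthogonal to $v_1,\dots,v_{j-1}$ and to all parameters queried so far. The bound on $p$ makes this possible. By Lemma 2, choose $b_j$ vanishing at the data points of the first $\lfloor M/2\rfloor$ queries of the round. Answer the last query using links $1,\dots,j$.

These answers agree with the final loss. A query in round $j$ has $y_i=0$ for $i\ge j$, so every later link has zero value and gradient there. Link $j$ either has weight zero or was included in the answer. Finally, $\hat\theta$ is orthogonal to $v_J$, so $\|\hat\theta-\theta_*\|\ge ar$. ∎

### 3.3 Proof of Proposition 2

We hide the minimizer in a sequence of nested balls. The center of each ball is determined by the averages of about $\log\Lambda$ random signals with different bandwidths. In the earlier shells, these signals are masked by random polynomials. Removing a mask requires many queries in a single shell, and a count over all bandwidths gives the extra logarithm.

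*Proof.* **Step 1: The random loss.** Let $\tau>0$ be a small constant depending on $A$, chosen in Step 2. Let $J=\lfloor c\Lambda\rfloor$, where $c>0$ is sufficiently small in terms of $\tau$. Put
$$r_t=\tau^{J+1+t},\qquad N=4J+1,\qquad\mathcal K=\{1,4,16,\dots\}\cap[J],\qquad K=|\mathcal K|.$$
Use the dataset of Lemma 1(b) with $k_0=2J$, and let $\phi_k$ be its balanced feature map for $\mathcal T_{2k}$. Split the first $JN$ coordinates of $\theta$ into blocks $\theta_1,\dots,\theta_J\in\mathbb R^N$.

For $T\in[J]$, $k\in\mathcal K$, and $1\le j<J$, define *signals* and *masks*
$$S_{T,k}(x)=K^{-1/2}G_{T,k}\,\phi_k(x),\qquad R_{T,j}(x)=(2e^{52})^j\,G'_{T,j}\,(1,x,\dots,x^j)^{\mathrm T}.$$
All the matrices have $N$ rows and independent $\mathcal N(0,1/N)$ entries. Set $R_{T,j}=0$ for other $j$, and define
$$Y_{T,t}=R_{T,T-t}+\sum_{k\in\mathcal K:\ k>T-t}S_{T,k}.$$
Thus $Y_{T,t}=0$ for $t\le T-J$, and $Y_{T,t}=Y_{T,T}$ for $t\ge T$.

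Let $c_T=r_T\overline{Y_{T,T}}$ and $c^t=(c_1,\dots,c_t,0,\dots,0)$, with $c^t=0$ for $t\le0$. Let $B_t$ be the open ball with center $c^t$ and radius $r_t/100$, and let $\chi_t(\theta)=\chi(100\|\theta-c^t\|/r_t)$. The loss is
$$f(x;\theta)=\frac{3\mu}2\left[\frac12\|\theta\|^2-\sum_{T=1}^Jr_T\sum_{t=T-J}^{T-1}\chi_t(\theta)\big\langle\theta_T,\,Y_{T,t+1}(x)-Y_{T,t}(x)\big\rangle\right].\tag{6}$$

**Step 2: Membership in $\mathcal H$.** Let $\mathcal E$ be the event that all the matrices have operator norm at most $3$ and that $\|c_T\|\le2r_T$ for all $T$. Each matrix has at most $N$ columns. Since $\|\overline{\phi_k}\|\le1$, the entries of $c_T/r_T$ have variance at most $1/N$. Standard Gaussian tail bounds give $\mathbb P(\mathcal E)\ge1-O(J^2e^{-\Omega(N)})=1-o(1)$.

Assume $\mathcal E$ holds. For small $\tau$, the function $\chi_t$ equals one on a neighborhood of the closure of $B_{t+1}$. The balls are then nested, and the shells on which the $\chi_t$ vary are disjoint.

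We have $\|x^i\|_A\le(1+1/A)^i$. Together with (2), this gives
$$\|Y_{T,t+1}-Y_{T,t}\|_A\le C_2^{\,T-t}\qquad(T-J\le t<T),$$
where $C_2\ge2$ depends only on $A$.

For $t<T$, we have $\|\theta_T\|\le r_t/100$ on $B_t$. Hence $\chi_t(\theta)\langle\theta_T,y\rangle$ has gradient $O(\|y\|)$ and Hessian $O(\|y\|/r_t)$, and its Hessian vanishes outside the $t$th shell. At each $\theta$, the Hessian of the double sum in (6) therefore has $\|\cdot\|_A$-norm
$$O\Big(\sum_{j\ge1}(\tau C_2)^j\Big).$$
Choose $\tau\le1/(2C_2)$ so that this is at most $1/3$. The gradient of the double sum has $\|\cdot\|_A$-norm $O((\tau C_2)^J)=o(1)$. It follows that $\mu I\preceq\nabla^2f\preceq2\mu I$ and $f\in\mathcal H$.

Near $c^J$ the inner sums in (6) telescope, and
$$F(\theta)=\frac{3\mu}{2}\Big(\frac12\|\theta\|^2-\langle\theta,c^J\rangle\Big).$$
Thus $c^J$ is the minimizer, and $F(0)-F_*=o(1)\le\Delta$. An output outside $B_J$ has error at least $\frac\mu2(r_J/100)^2\ge4\epsilon$, provided that $c$ is small enough.

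**Step 3: What a query reveals.** The *depth* of $\theta$ is the largest integer $t\in[-J,J]$ such that $\theta\in B_s$ for all $-J<s\le t$. At a query of depth $t$, reveal
$$t,\qquad c^t,\qquad\big(Y_{T,t}(x),\,Y_{T,t+1}(x)\big)_{T\in[J]}.\tag{7}$$
On $\mathcal E$, the inner sum in (6) agrees to first order at the query with
$$\big\langle\theta_T,\,(1-\chi_t)Y_{T,t}(x)+\chi_tY_{T,t+1}(x)\big\rangle.$$
So (7) determines the oracle's answer. We generate answers by this formula off $\mathcal E$ as well, which lets us work with unconditioned Gaussian matrices.

Consider an algorithm making $q<JK/32$ queries. Let $X_t$ be the multiset of data points of its queries of depth $t-1$ or $t$, and let $m_t=|X_t|$. Then $Y_{T,t}$ is observed on $X_t$, and $\sum_tm_t\le2q$.

Call $t$ *heavy* for $(T,k)$ if
$$0\le T-t<k\qquad\text{and}\qquad km_t>(T-t)^2.$$
Call the pair $(T,k)$ *paid* if the sum of $m_t$ over its heavy indices exceeds $k$. A paid pair remains paid as queries are added.

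**Step 4: Entering a ball requires paid pairs.** We claim that, with probability $1-o(1)$, the following holds for every $T\in[J]$. If a query or the output has depth at least $T$, then $(T,k)$ is paid for at least half of the $k\in\mathcal K$.

Fix $T$. Condition on the seed and on all matrices whose first index differs from $T$. Concatenate the remaining matrices side by side into $G$. Run the algorithm with all depths capped at $T-1$. This run produces the same points as the true run, up to and including the first point of depth at least $T$.

In the capped run, the only observations of $G$ are products $Gu$ with adaptively chosen vectors $u$. Also, $c_T=r_TGu_0$ for a fixed vector $u_0$. Given the history, $c_T$ is therefore Gaussian with covariance $r_T^2\delta^2I/N$, where $\delta$ is the distance from $u_0$ to the span of the observed vectors $u$.

Suppose that the set $\mathcal K'$ of scales currently unpaid has size at least $K/2$. We show that $\delta\ge1/20$. For each $k\in\mathcal K'$, apply Lemma 2 to the features for $\mathcal T_k$. It gives $b_k\in\mathcal T_{2k}$ that vanishes on $X_t$ for every heavy $t$, with $0\le b_k\le8$ and $\overline{b_k}=1$.

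If $1\le j<k$ and $t=T-j$ is not heavy, then $m=m_t\le j^2/k\le j$. Let $I_{k,j}$ be the Lagrange interpolant of $b_k$ on $X_t$. Set $I_{k,j}=0$ if $X_t$ is empty, and in all other cases. By Newton's formula and (2), the monomial coefficients of a nonzero $I_{k,j}$ have $\ell^1$-norm at most
$$8\sum_{i<m}\frac{(16\pi k)^i}{i!}\le8\Big(\frac km\Big)^me^{16\pi m}\le8e^{\sqrt{km}+16\pi m}\le8e^{52j}.$$

Let $z$ be the coefficient vector which, used in place of a row of $G$, produces the following scalar functions:

- the signal $b_k/K$ for $k\in\mathcal K'$, and the zero signal for other $k$;
- the mask $-K^{-1}\sum_{k\in\mathcal K'}I_{k,j}$ for each $j$.

Since $\phi_k$ is orthonormal on the data, $\|z\|^2\le64+64\sum_{j\ge1}4^{-j}\le100$. An observation at $x\in X_{T-j}$ takes the value
$$\frac1K\sum_{k\in\mathcal K':\ k>j}\big(b_k(x)-I_{k,j}(x)\big)=0$$
on $z$. This includes $j=0$, because $T$ is heavy whenever $X_T$ is nonempty. On the other hand, $\langle z,u_0\rangle=|\mathcal K'|/K\ge1/2$. Hence $\delta\ge1/20$.

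To reach depth $T$, the next point must have its $T$th block within $r_T/100$ of $c_T$. A centered ball has the largest Gaussian measure among balls of its radius. The conditional probability is therefore at most
$$\mathbb P\big(\|\mathcal N(0,I_N/N)\|\le1/5\big)=e^{-\Omega(N)}.$$
A union bound over $T$ and the $q+1$ points proves the claim.

**Step 5: Counting.** Put $m_{t,k}=\min\{m_t,k\}$. Every paid pair satisfies
$$1\le\frac1k\sum_tm_{t,k}\,\mathbf 1\big\{0\le T-t<\sqrt{km_{t,k}}\big\}.$$
For fixed $t$ and $k$, at most $2\sqrt{km_{t,k}}$ integers $T$ satisfy the condition in the indicator. The number of paid pairs is thus at most
$$2\sum_t\sum_{k\in\mathcal K}\frac{m_{t,k}^{3/2}}{\sqrt k}\le2\sum_t\Big(\frac43m_t+2m_t\Big)\le16q<\frac{JK}2,$$
where we summed the geometric series over $k\le m_t$ and $k>m_t$ separately.

By Step 4, with probability $1-o(1)$ the event $\mathcal E$ holds and the output lies outside $B_J$. Some admissible loss therefore gives expected error greater than $\epsilon$. We conclude that $\Gamma_{\rm rand}(\mathcal H)\ge JK/32=\Omega(\Lambda\log\Lambda)$. ∎

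## 4 Proofs of the Oracle Complexity Bounds

### 4.1 Proof of Theorem 1

We need the known finite-sum upper bounds in a form that depends on the cost of a full gradient, rather than on the number of summands. The randomized method below is essentially that of [19], tuned in the manner of [5].

**Lemma 6 (Finite-Sum Methods).** *Let $H=\int f(x;\cdot)\,d\nu(x)$ for a known probability measure $\nu$, and suppose $\nabla H$ can be evaluated with $W$ queries. If $\Lambda'\ge\log(2+W)$, then $O(\Psi_\star(W)\Lambda')$ queries suffice to multiply the optimality gap by at most $e^{-\Lambda'}$.*

*Proof.* Nesterov's method multiplies the gap by at most $2(1-\sigma^{-1/2})^t$ in $t$ iterations [12, Section 2.2]. This gives the deterministic bound.

For the randomized bound, define $\tau\in(0,1)$ and $\gamma$ by
$$\frac{1-\tau}{\tau}=\sqrt{\frac{2\sigma}W},\qquad\gamma=\frac{1-\tau}{2L_1\tau}.$$
Start with $z=\tilde\theta$. An epoch computes $\nabla H(\tilde\theta)$ and then performs $W$ steps
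$$\theta=(1-\tau)\tilde\theta+\tau z,\qquad g=\nabla f(x;\theta)-\nabla f(x;\tilde\theta)+\nabla H(\tilde\theta),$$
$$z^+=z-\gamma g,\qquad y=\theta-\tau\gamma g,$$
each with a fresh $x\sim\nu$. It then replaces $\tilde\theta$ by the average of the points $y$.

Let $u$ minimize $H$, and put $E=H(\tilde\theta)-H(\theta)-\langle\nabla H(\theta),\tilde\theta-\theta\rangle$. Smoothness and convexity of each $f(x;\cdot)$ show that $g$ has variance at most $2L_1E$. Since $L_1\tau\gamma\le1$,
$$\begin{aligned}\mathbb E\Big[H(y)+\frac\tau{2\gamma}\|z^+-u\|^2\Big]-\frac\tau{2\gamma}\|z-u\|^2&\le H(\theta)+\tau\langle\nabla H(\theta),u-z\rangle+2L_1\tau\gamma E\\&\le\tau H(u)+(1-\tau)H(\tilde\theta).\end{aligned}$$
The second inequality uses $\tau(u-z)=\tau(u-\theta)+(1-\tau)(\tilde\theta-\theta)$ and $2L_1\tau\gamma=1-\tau$.

Let $\Delta_s$ be the expected gap of $\tilde\theta$ after epoch $s$. Summing over $S$ epochs and using strong convexity gives
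$$\sum_{s=1}^S\Delta_s\le\Big(\frac{1-\tau}\tau+\frac{2\sigma\tau}{(1-\tau)W}\Big)\Delta_0=\sqrt{8\sigma/W}\,\Delta_0.$$
Take $S=\lceil\sqrt{32\sigma/W}\rceil$ and restart from the average of these $S$ points. Each restart costs $O(W+\sqrt{W\sigma})$ queries. It multiplies the expected gap by at most $\min\{1/2,\sqrt{8\sigma/W}\}\le(2+W/\sigma)^{-1/8}$, which proves the lemma. ∎

*Proof of Theorem 1.* By Carathéodory's theorem, a weighted sum over at most $D$ data points reproduces the average of every polynomial of degree at most $l$. Thus $\nabla F$ costs at most $D$ queries.

For $l=2$, let $\sum_is_ie_ie_i^{\mathrm T}$ be a spectral decomposition of the data covariance, and let $o$ be the center of the cube. Every quadratic $g$ satisfies
$$\bar g=g(\bar x)+2\sum_{i=1}^ds_i\big[g(o+e_i/2)+g(o-e_i/2)-2g(o)\big].$$
This uses $2d+2$ points of the cube. In both cases, Lemma 6 with the empirical measure gives the upper bound.

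For the lower bound, apply Proposition 1 to the features of Lemma 1(a), with
$$\ell=\frac{L_1-\mu}{C_0},\qquad J_0=\frac{\Lambda}{5\lambda},\tag{8}$$
and $r^2=\Delta/\ell$. We have $\mu/w\asymp1/\sigma$ in the deterministic case and $\mu/w\asymp M/\sigma$ in the randomized case. Consequently,
$$2\le J_0=O(\sqrt\sigma\Lambda),\qquad MJ_0=\Omega(\Psi_\star(M)\Lambda).\tag{9}$$
The hard loss lies in $\mathcal P_l$ and has initial gap at most $\Delta$. The expected error is at least $\frac3{8\sigma}\Delta e^{-2\Lambda/5}>\epsilon$, by the assumption on $\Lambda$. ∎

### 4.2 Proof of Theorem 2

**Lemma 7 (Positive Cubature).** *For every dataset and $k\ge1$, there is a probability measure $\nu_k$ on $O(k^d)$ data points such that $\|\int g\,d\nu_k-\bar g\|\le e^{-k}[g]_A$ for every vector-valued $g$.*

*Proof.* Divide the cube into $\lceil eAd\rceil^d$ equal cells. Each point is within $\ell^1$-distance $1/(2eA)$ of the center of its cell. The Taylor polynomial of degree $k-1$ at that center has error at most $(2e)^{-k}[g]_A$. These piecewise polynomials form a space of dimension $O(k^d)$. Carathéodory's theorem gives a measure $\nu_k$ reproducing their averages, and the total error is at most $2(2e)^{-k}[g]_A$. ∎

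Write $F_k=\int f(x;\cdot)\,d\nu_k(x)$. Since the weights are positive, $F_k$ is $\mu$-strongly convex with $L_1$-Lipschitz gradient.

*Proof of Theorem 2.* Put $\delta=\sqrt{\mu\epsilon}/2$. Since $p\le\epsilon^{-\beta}$, some $k=O(\Lambda)$ satisfies
$$\sup_\theta\|\nabla F_k(\theta)-\nabla F(\theta)\|\le\sqrt p\,L_2e^{-k}\le\delta.\tag{10}$$
Strong convexity gives $\delta\|\theta-\theta_*\|\le\delta^2/\mu+\frac12(F(\theta)-F_*)$. It follows that
$$F(\theta)-F_*\le2\big(F_k(\theta)-\min F_k\big)+\epsilon/2.$$
The same holds with $F$ and $F_k$ exchanged, so $F_k$ has initial gap at most $2\Delta+\epsilon/2$. Lemma 6 reduces this gap to $\epsilon/4$ with $O(\Psi_\star(\Lambda^d)\Lambda)$ queries. This is the stated upper bound.

For the lower bound, use the features of Lemma 1(b) with
$$k=\lfloor A\Lambda/(160\pi)\rfloor,\qquad M=(2k+1)^d=\Theta(\Lambda^d).\tag{11}$$
Apply Proposition 1 with (8) and $r=\epsilon^{1/4}$. The estimates (9) hold for small $\epsilon$, and (1) supplies the required dimension. By (2) and parts 1 and 2 of the proposition,
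$$[\nabla f(\cdot;\theta)]_A\le e^{\Lambda/20}C_0\ell r\sqrt{J_0}=O\big(\epsilon^{1/5}\sigma^{5/4}\sqrt\Lambda\big)=o(1).$$
Thus $f\in\mathcal A$. Its initial gap is $O(\sigma\sqrt\epsilon)=o(1)$. The expected error is at least $\frac38\mu\sqrt\epsilon\,e^{-2\Lambda/5}=\Omega(\epsilon^{9/10})$, which exceeds $\epsilon$. The lower bound now follows from (9). ∎

### 4.3 Proof of Theorem 3

*Proof.* We prove the three terms of the lower bound separately, for randomized algorithms.

- The proof of Theorem 2 with $k=0$ gives a loss independent of $x$, and hence in $\mathcal H$. It yields $\Omega(\sqrt\sigma\Lambda)$.
- Apply Proposition 1 with (11), $J_0=2$, $r=\epsilon^{1/4}$, and $\ell=\mu\epsilon^{1/10}$. By (2), the gradient and Hessian of $f_1$ have $\|\cdot\|_A$-norm $O(\epsilon^{1/20})$, so $f\in\mathcal H$. The initial gap is $o(1)$, and the expected error is $\Omega(\epsilon^{9/10}M^{-4})$, which exceeds $\epsilon$. This yields $\Omega(\Lambda^d)$.
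- The term $\Lambda\log\Lambda$ follows from the preceding bound if $d\ge2$, and from Proposition 2 if $d=1$.

For the upper bound, Lemma 7 shows that $\nabla(F_k-F)$ is $L_1e^{-k}$-Lipschitz. Put $\kappa_i=\frac12(2\sigma)^{-2^i}$, so that $\kappa_{i+1}=2\kappa_i^2$. Choose $H_i=F_{k_i}$, with $k_i=O(2^i\log\sigma)$, such that $\nabla(H_i-F)$ is $(\mu\kappa_i/8)$-Lipschitz.

We construct deterministic routines $\mathrm{Solve}_i(\theta,u)$ returning a point $\theta'$ with
$$\|u+\nabla F(\theta')-\nabla F(\theta)\|\le\kappa_i\|u\|.\tag{12}$$
By strong convexity, (12) implies $\|\theta'-\theta\|\le2\|u\|/\mu$.

For $i=0$, run Nesterov's method from $\theta$ on $H_0+\langle u-\nabla H_0(\theta),\cdot\rangle$ until the gradient norm is at most $\kappa_0\|u\|/2$. This takes $T_0=O(\sqrt\sigma\log^{d+1}\sigma)$ queries. The output is within $2\|u\|/\mu$ of $\theta$. Replacing $H_0$ by $F$ therefore adds at most $\kappa_0\|u\|/4$ to the residual, which proves (12).

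The routine $\mathrm{Solve}_{i+1}$ computes
$$\theta'=\mathrm{Solve}_i(\theta,u),\qquad u'=u+\nabla H_{i+1}(\theta')-\nabla H_{i+1}(\theta),$$
and returns $\mathrm{Solve}_i(\theta',u')$. The vector $u'$ differs from the true residual at $\theta'$ by at most $\kappa_{i+1}\|u\|/4$. The final residual is thus at most
$$\Big[\frac{\kappa_{i+1}}4+\kappa_i\Big(\kappa_i+\frac{\kappa_{i+1}}4\Big)\Big]\|u\|\le\kappa_{i+1}\|u\|.$$
The query counts satisfy $T_{i+1}=2T_i+O((2^i\log\sigma)^d)$.

Finally, compute $u=\nabla F_k(0)$ with $k$ as in (10), so that $\|u\|\le\sqrt{2L_1\Delta}+\delta$. Some $i$ with $2^i=O(\Lambda/\log\sigma)$ gives $\kappa_i\|u\|\le\delta$. The output of $\mathrm{Solve}_i(0,u)$ then has $\|\nabla F\|\le2\delta$, and hence gap at most $\epsilon$.

In the solution of the recursion, the term $2^iT_0$ is $O(\sqrt\sigma\Lambda\log^d\sigma)$. The remaining terms sum to $O(\Lambda^d)$ when $d\ge2$, and to $O(\Lambda\log\Lambda)$ when $d=1$. ∎

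## 5 Conclusion

We have determined the limit of the approach of [6] for losses that are analytic in the data. When only the gradient is controlled, running an optimal finite-sum method on a fixed weighted batch cannot be improved, even with arbitrary virtual queries. When the Hessian is controlled too and the condition number is fixed, the whole optimization costs $\Theta(\Lambda^d)$ queries, the order of one accurate batch. The exception is $d=1$, where an extra iterated logarithm is necessary.

Three questions remain open. First, the condition number terms in Theorem 3 differ by a factor $\log^d\sigma$. Second, for degree $l\ge3$, Theorem 1 does not determine the dependence on a growing data dimension. Third, the randomized case of Proposition 1 uses a quasi-polynomial parameter dimension, and we do not know whether a polynomial one suffices.
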